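# Tokens That Prefer Themselves: Sharp Size Generalization for Transformers without Measure Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Alokhina and Li showed that a Transformer evaluated on $n$ sampled tokens approaches its continuum limit with constants polynomial in the logit Lipschitz constant $L$, provided every small ball of tokens has substantial probability. Without this regularity, exponentially many tokens can be needed. We ask which logit functions are responsible, and answer exactly. Call the amount by which a token can score another token above itself its *envy*. An explicit recursion combines the envies of $K$ layers into one number $\Delta$. For arbitrary measures on a space of covering dimension $D>2$, the sampling error is $O(L^{K(K+3)/2}(e^{\Delta}/n)^{1/D})$. For integer $D$, the factor $(e^\Delta/n)^{1/D}$ is necessary for every sequence of logit functions, and the power of $L$ is optimal over the class. In particular, regularity can be dropped at polynomial cost if and only if no token can prefer another token to itself.

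## 1 Introduction

A Transformer trained on small point clouds or graphs is often applied to larger ones. One explanation for why this works regards all inputs as samples from a continuous object, and shows that the output converges as the sample grows.

For message passing networks with mean aggregation, this argument needs only a bound on the covering numbers of the token space (Maskey et al., 2024). Alokhina and Li (2025) observed that Transformers are different. On a two-point space, softmax can give constant weight to a token of probability $e^{-L}$, which a sample of polynomial size will miss. They therefore assume that every ball of radius $r$ has mass at least of order $r^D$, and obtain the rate $\tilde O(n^{-1/(D+2)})$ with constants polynomial in $L$.

This assumption restricts the data. It excludes densities that vanish quickly, and its constant deteriorates with the rarest type of token. The logit function, on the other hand, is a design choice. We therefore ask:

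> For which logit functions is the regularity assumption needed, and what does it cost to drop it?

The answer depends on a feature of *self*-attention: every query is also a key. To capture the attention of $x$, a rare token must outbid $x$ and its neighbors. It must also outbid the bulk of the distribution. In an earlier layer, it can in turn attend to a still rarer token. We show that these two constraints, iterated through the layers, account for the entire exponential cost.

**Main Contribution.** We define the *envy exponent* $\Delta$ of a sequence of logit functions. Under the covering assumption alone, with $D>2$, we prove that
$$n\;\gtrsim\; e^{\Delta}\,L^{DK(K+3)/2}\,\varepsilon^{-D}$$
tokens suffice for discretization error $\varepsilon$, uniformly over Transformers of any width (Theorem 1). For integer $D$, every sequence of logits needs order $e^\Delta\varepsilon^{-D}$ tokens in the worst case (Theorem 2). Over the whole class, the full expression is necessary up to powers of $\log L$ (Theorem 3). We also compute $\Delta$ for common logits. For example, exchanging two layers can square the number of tokens required.

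## 2 Preliminaries

Norms are Euclidean. Lipschitz bounds for functions of several arguments apply to each argument separately. We write $\mathbb B$ for a closed unit ball of any finite dimension.

**The Data Model.** Following Alokhina and Li, a *tokenset* $\mathcal T=((\chi,\operatorname{dist},\mu),f)$ is a metric probability space with a feature map $f:\chi\to H_0$. We write $T\sim_n\mathcal T$ for the tokenset of $n$ independent samples $X_1,\dots,X_n\sim\mu$ with equal weights. Its empirical measure is $\mu_n$.

**Relative Positional Encodings.** Fix nonempty compact Euclidean sets $\mathcal R_0\subseteq\mathcal R$. A relative positional encoding (RPE) is a map $\mathsf p:\chi^2\to\mathcal R$ with $\mathsf p(x,x)\in\mathcal R_0$. For the displacement $x-y$, one can take $\mathcal R_0=\{0\}$. The sample may carry its own encoding $\mathsf p_T(i,j)\in\mathcal R$, with error
$$\eta_n=\mathbb E\max_{i,j}\|\mathsf p_T(i,j)-\mathsf p(X_i,X_j)\|.$$
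For the $(\rho,R)$-stable encodings of Alokhina and Li, integrating their tail bound gives $\eta_n=O(Rn^{-\rho}\log n)$.

**The Transformer Architecture.** We use their single-head architecture, with normalization, residual connections and feed-forward maps made explicit.

**Definition 1 (Transformer).** Layer $k\in\{1,\dots,K\}$ consists of

- a key map $g_k:H_{k-1}\to\mathcal U_k$;
- a logit function $\ell_k:\mathcal U_k\times\mathcal U_k\times\mathcal R\to\mathbb R$;
- a value map $\mathsf v_k:H_{k-1}\to\mathbb B$;
- an update map $\mathsf{upd}_k:H_{k-1}\times\mathbb B\to H_k$.

Here $H_k$ and $\mathcal U_k$ are Euclidean sets, and $\mathcal U_k$ is compact. Starting from $h_0=f$, put $V_k=\mathsf v_k\circ h_{k-1}$ and
$$S_k(x,y)=\ell_k\big(g_k(h_{k-1}(x)),\,g_k(h_{k-1}(y)),\,\mathsf p(x,y)\big),\qquad
\mathrm{Att}_k(x,y)=\frac{e^{S_k(x,y)}}{\int e^{S_k(x,y')}d\mu(y')},$$
$$z_k(x)=\int \mathrm{Att}_k(x,y)V_k(y)\,d\mu(y),\qquad h_k(x)=\mathsf{upd}_k(h_{k-1}(x),z_k(x)).$$
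The output is $\Theta(\mathcal T)=\mathsf{pool}(\int V_{K+1}\,d\mu)$, where $V_{K+1}=\mathsf v_{K+1}\circ h_K$ takes values in $\mathbb B$.

Separate query and key matrices are part of $\ell_k$. The model of Alokhina and Li is the case where $g_k$ is the identity and $\mathsf{upd}_k(h,z)$ is a multiple of $z$. When only the measure varies, we write $\Theta(\mu)$.

**Supervised Learning.** There are $\Gamma$ labelled continuous tokensets and a distribution over them. Each of $M$ independent training examples is a sample of size at least $N$ from a random class. For a bounded Lipschitz loss $\mathcal L$, let $R_{\rm emp}$ be the training risk. Let $R_{\rm test}$ be the population risk under the same class distribution and any distribution of sizes that are at least $N$.

## 3 Main Results

**Assumptions.** Fix $K$, $D>0$ and $A,C_\chi\ge1$. Unless stated otherwise, constants $C,c>0$ depend only on these four numbers.

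**Definition 2 (Covered tokenset).** A tokenset is *covered* if $f$ and $\mathsf p$ are $A$-Lipschitz, $\operatorname{diam}\chi\le1$, and for every $r\in(0,1]$ at most $C_\chi r^{-D}$ balls of radius $r$ cover $\chi$. Nothing is assumed about $\mu$.

**Definition 3 (Envy exponent).** For a continuous logit $\ell$ and a query $(u,p_0)\in\mathcal U\times\mathcal R_0$, let
$$\operatorname{envy}(u,p_0)=\max_{u',p}\ell(u,u',p)-\ell(u,u,p_0),\qquad
\operatorname{osc}(u)=\max_{u',p}\ell(u,u',p)-\min_{u',p}\ell(u,u',p).$$
For $a\ge 0$, set
$$\Phi_\ell(a)=\max\Big\{a,\ \max_{u,p_0}\min\{a+\operatorname{envy}(u,p_0),\ \operatorname{osc}(u)\}\Big\}.$$
Put $a_K=0$ and $a_{k-1}=\Phi_{\ell_k}(a_k)$. The *envy exponent* of $(\ell_1,\dots,\ell_K)$ is $a_0$.

Informally, $e^{-a_k}$ is the mass of the rarest group of tokens whose states after layer $k$ can still affect the output.

The map $\Phi_\ell$ is nondecreasing, and $0\le\operatorname{envy}\le\operatorname{osc}$. Hence the exponent lies between the maximum and the sum of the layers' largest envies. It vanishes exactly when every layer is *envy-free*, meaning that its envy is identically zero. Multiplying all logits by $\beta>0$ multiplies the exponent by $\beta$.

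**Definition 4 (Hypothesis class).** For $L\ge1$ and $\Delta\ge0$, the class $\mathcal H(L,\Delta)$ consists of the $K$-layer Transformers whose logits are $L$-Lipschitz with envy exponent at most $\Delta$, and whose other maps are $A$-Lipschitz. Widths are unrestricted.

**Main Theorems.** Let $\epsilon_D(t)$ equal $t^{-1/D}$ for $D>2$, $t^{-1/2}\log(2+t)$ for $D=2$, and $t^{-1/2}$ for $D<2$.

**Theorem 1 (Convergence without Regularity).** Let $B=e^\Delta L^{DK(K+1)/2}$. For every covered tokenset and every $n\ge 1$,
$$\mathbb E\sup_{\Theta\in\mathcal H(L,\Delta)}\|\Theta(\mathcal T)-\Theta(T)\|\le CL^K\big(\epsilon_D(n/B)+\eta_n\big).$$
For $D>2$, the right-hand side equals
$$\underbrace{C\,L^{K(K+3)/2}\,(e^\Delta/n)^{1/D}}_{\text{discretization error}}\;+\;\underbrace{C\,L^K\eta_n}_{\text{RPE error}}.$$

The next theorem shows that the recursion gives the correct exponent for each individual choice of logits.

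**Theorem 2 (The Exponent Is Exact).** Let $D\ge1$ be an integer, and let $\ell_1,\dots,\ell_K$ be any continuous logits, with envy exponent $\Delta$. Suppose $A$ and $C_\chi$ exceed thresholds depending only on $K$, $D$ and the diameters of $\mathcal R,\mathcal U_1,\dots,\mathcal U_K$. There is a covered tokenset with $\eta_n=0$ such that, for all $n$,
$$\mathbb E\sup_\Theta\|\Theta(\mathcal T)-\Theta(T)\|\ge c\min\{1,(e^\Delta/n)^{1/D}\}.$$
The supremum is over Transformers with these logits whose other maps are $A$-Lipschitz. Moreover, one fixed such Transformer has error at least $(K+1)^{-K-1}$ with probability at least $1/2$, for each $n\le e^\Delta/2$.

**Theorem 3 (The Polynomial Factor Is Optimal).** Let $D\ge1$ be an integer, and suppose $A,C_\chi,L$ exceed thresholds depending only on $K,D$. For $0\le\Delta\le cL$, there is a covered tokenset with constant RPE such that, for all $n$,
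$$\mathbb E\sup_{\Theta\in\mathcal H(L,\Delta)}\|\Theta(\mathcal T)-\Theta(T)\|\ge c\min\Big\{1,\ \Big(\frac{L}{\log L}\Big)^{K(K+3)/2}\Big(\frac{e^\Delta}{n}\Big)^{1/D}\Big\}.$$

For integer $D\ge3$, Theorem 1 is therefore sharp in $n$, $L$ and $\Delta$ simultaneously, up to powers of $\log L$. Applying Theorems 1 and 2 to rescaled logits answers the question of the introduction.

**Corollary 1 (Dichotomy).** In the setting of Theorem 2, suppose the logits are Lipschitz, and fix a sufficiently small $\varepsilon>0$. Consider the logits $\beta\ell_1,\dots,\beta\ell_K$. Let $n_\varepsilon(\beta)$ be the least size from which on the expected uniform error is at most $\varepsilon$ for all covered tokensets with $\eta_n=0$. Then
$$\log n_\varepsilon(\beta)=\beta\Delta+O(\log\beta)\qquad(\beta\to\infty).$$
In particular, $n_\varepsilon(\beta)$ is polynomially bounded if and only if every layer is envy-free.

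**Corollary 2 (Generalization Error).** Suppose all $\Gamma$ classes are covered. Let $\delta_N$ be the supremum of the bound in Theorem 1 over the classes and over $n\ge N$. Then
$$\mathbb E\sup_{\Theta\in\mathcal H(L,\Delta)}|R_{\rm emp}(\Theta)-R_{\rm test}(\Theta)|\le2\|\mathcal L\|_{\rm Lip}\,\delta_N+\|\mathcal L\|_\infty\sqrt{\Gamma/M}.$$

### 3.1 Comparison with Earlier Bounds

The closest work is Alokhina and Li (2025). Their two-point example is the starting point for Theorem 2. Their upper bound and ours are complementary: theirs allows large envy on regular measures, while ours allows arbitrary measures and is polynomial in $L$ when $\Delta=O(\log L)$.

The rate $n^{-1/D}$ for *fixed* $L$ is not our contribution. For standard attention it follows from Wasserstein continuity (Vuckovic et al., 2021; Castin et al., 2024), with constants exponential in the size of the logits. Cole et al. (2026) give such a sampling bound for deep Transformers and extend it, at slower rates, to sub-Gaussian data. Levin and Chandrasekaran (2026) obtain $n^{-1/2}$ for a fixed Transformer. Bohbot et al. (2025) obtain either $n^{-1/2}$ with exponential constants, or polynomial constants with a rate that degrades as the weights grow. These bounds measure the size of the logits. Theorems 1 and 2 identify which part of that size has an exponential cost.

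For one layer and an external query, Chen et al. (2026) show that $O(e^{\operatorname{osc}})$ uniformly sampled tokens suffice, and that this is nearly optimal in a range of parameters. This corresponds to the second branch of the minimum in Definition 3. The first branch and the recursion come from self-attention and depth.

Three ingredients of our proofs are borrowed. Bounding a kernel's normalizer by the mass of the query's own cell is the classical device behind distribution-free kernel regression (Stone, 1977; Devroye and Krzyżak, 1989). Kim et al. (2021) used tied queries and keys to make distance-based attention Lipschitz. Multiscale comparison of a measure with its sample goes back to Dudley (1969).

## 4 Proof Overview

Theorem 1 treats two effects of sampling separately: tokens move, and their weights change. Moving tokens has no exponential cost, whatever the logits.

**Lemma 1 (Perturbation Error).** Let $\Theta\in\mathcal H(L,\Delta)$.

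(a) On a covered tokenset, $h_k$, $V_{k+1}$ and $S_k$ are $CL^k$-Lipschitz on all of $\chi$.

(b) On any probability space, changing the features and the RPE uniformly by at most $\varepsilon$ changes the output by at most $CL^K\varepsilon$.

To handle weights, we trace the output's dependence on each token backwards through the layers. Define *influence densities* by
$$w_K=1,\qquad w_{k-1}(y)=\tfrac12w_k(y)+\tfrac12\int w_k(x)\,\mathrm{Att}_k(x,y)\,d\mu(x).\tag{1}$$
Each is nonnegative and integrates to one. Envy enters the upper bound only through the next lemma.

**Lemma 2 (Bounded Influence).** For a covered tokenset and $\Theta\in\mathcal H(L,\Delta)$,
$$\sup_\chi w_k\le Ce^{a_k}L^{D((k+1)+\dots+K)}\le CB\qquad(0\le k\le K).$$

It follows that $\int w_k^2\,d\mu\le CB$. We compare measures in a $\chi^2$ divergence, so that only $\sqrt B$ multiplies the sampling noise. This is what yields the exact exponent $\Delta$.

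**Lemma 3 (Discretization Error).** Let $\mathcal Q_0=\{\chi\},\mathcal Q_1,\dots,\mathcal Q_J$ be nested finite Borel partitions of a covered tokenset. Suppose the cells of $\mathcal Q_j$ have diameter at most $2^{-j}$, and $2^J\ge L^K$. Let $\nu$ be a probability measure that vanishes on the $\mu$-null cells, and set
$$\kappa_j^2=\sum_{Q\in\mathcal Q_j:\ \mu(Q)>0}\frac{(\nu(Q)-\mu(Q))^2}{\mu(Q)}.$$
Then every $\Theta\in\mathcal H(L,\Delta)$ satisfies
$$\|\Theta(\mu)-\Theta(\nu)\|\le CL^K\Big(2^{-J}+\sqrt B\sum_{j=0}^J2^{-j}\kappa_j\Big).$$

Both lower bounds pass a signal from a very rare group of tokens through successively heavier groups. In Theorem 3, the group receiving the signal in layer $k$ is split into roughly $L^{kD}$ pieces that ignore one another. The sender then needs to outbid only one piece at a time. The product of these gains is the power of $L$ in $B$.

### 4.1 The Envy of Common Logits

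**Dot products.** For $\ell(u,u')=u^\top Wu'$ on a unit sphere,
$$\operatorname{envy}(u)=\|W^\top u\|-u^\top Wu,\qquad \operatorname{osc}(u)=2\|W^\top u\|.$$
The envy vanishes identically exactly when every $W^\top u$ is a nonnegative multiple of $u$, that is, when $W=\beta I$ with $\beta\ge0$.

**Depth and order.** On the circle, let $\ell_{\beta,\theta}(u,u')=\beta\langle R_\theta u,u'\rangle$, where $R_\theta$ is rotation by $\theta$. A stack of $K$ copies has
$$\Delta=\beta\min\{K(1-\cos\theta),\,2\}.$$
So envy accumulates with depth until it reaches the oscillation. The stack $(\ell_{\beta,\pi},\ell_{2\beta,\pi/2})$ has $\Delta=2\beta$, whereas the reversed stack has $\Delta=4\beta$.

**Distance biases and caps.** Let $\mathcal R_0=\{0\}$. If each logit is a term of oscillation at most $\omega$ minus a bias $\beta\|p\|$, then $\Delta\le K\omega$ for every $\beta\ge 0$. The same bound holds for arbitrary logits after capping them at $\ell(u,u,0)+\omega$.

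For tied attention, even the polynomial factor can disappear.

**Proposition 1 (Tied Attention at Any Temperature).** Let $D>2$. Consider Transformers with $\mathcal U_k\subset\mathbb R^d$ and $\ell_k(u,u',p)=-\beta_k\|u-u'\|^2$, where the $\beta_k>0$ are arbitrary. Suppose that for $k\le K$ we have $\mathsf v_k=\tilde{\mathsf v}_k\circ g_k$ with $\tilde{\mathsf v}_k:\mathbb R^d\to\mathbb B$, and that all maps except the logits are $A$-Lipschitz. For every covered tokenset,
$$\mathbb E\sup_\Theta\|\Theta(\mathcal T)-\Theta(T)\|\le C_d\,n^{-1/D},$$
where the supremum includes all $\beta_1,\dots,\beta_K$, and $C_d$ may also depend on $d$.

On a sphere, this covers the logits $\beta\langle u,u'\rangle$. We include the proposition as a complement to the main theorems. It is closely related to the stability estimates for Gaussian attention in arXiv:2612.16942, which also rest on a column-sum bound. Lemma 4.11 there gives an $L^1$ estimate with a coefficient linear in $\beta$. Our proof removes the dependence on $\beta$ by giving up some integrability in each layer.

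## 5 Discussion and Outlook

Rare tokens make size generalization exponentially expensive exactly to the extent that tokens can prefer others to themselves. For envy-free logits, the covering assumption used for message passing networks already gives polynomial bounds.

These are worst-case statements over tokensets. A trained model with large envy may converge quickly on its own data, and an instance-dependent version of $\Delta$ would be useful. Our lower bounds use the residual updates and key maps of Definition 1. We have not determined the optimal power of $L$ for $D\le2$, or whether the logarithm in Theorem 3 can be removed.

## References

- A. Alokhina and P. Li (2025). From small to large: Generalization bounds for Transformers on variable-size inputs. arXiv:2512.12805.
- L. Bohbot, C. Letrouit, G. Peyré and F.-X. Vialard (2025). Token sample complexity of attention. arXiv:2512.10656.
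- V. Castin, P. Ablin and G. Peyré (2024). How smooth is attention? ICML.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov (2026). Attention under bounded key–query similarity. arXiv:2610.35020.
- F. Cole, N. H. Nelsen and T. Furuya (2026). Stability of measure-to-measure transformers on sub-Gaussian data. arXiv:2610.07717.
- L. Devroye and A. Krzyżak (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. J. Statist. Plann. Inference 23.
- R. M. Dudley (1969). The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist. 40.
- H. Kim, G. Papamakarios and A. Mnih (2021). The Lipschitz constant of self-attention. ICML.
- E. Levin and V. Chandrasekaran (2026). Any-dimensional learning by sampling. arXiv:2607.07680.
- S. Maskey, G. Kutyniok and R. Levie (2024). Generalization bounds for message passing networks on mixture of graphons. Preprint.
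- *Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits* (2026). arXiv:2612.16942.
- C. J. Stone (1977). Consistent nonparametric regression. Ann. Statist. 5.
- J. Vuckovic, A. Baratin and R. Tachet des Combes (2021). On the regularity of attention. arXiv:2102.05628.
- J. Weed and F. Bach (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli 25.

---

# Appendix

**Overview.** Appendix A records two elementary facts. Appendix B proves the lower bounds, Appendix C the upper bounds, and Appendix D Proposition 1. Expectations of suprema may be read as outer expectations.

## A Preliminaries

**Lemma A.1 (Nested partitions).** For every $J$, a covered tokenset has nested Borel partitions $\mathcal Q_0=\{\chi\},\dots,\mathcal Q_J$ such that $\mathcal Q_j$ has at most $C2^{jD}$ cells, each of diameter at most $2^{-j}$.

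*Proof.* For $1\le j\le J$, choose a $2^{-j-2}$-net $N_j$ of size at most $C2^{jD}$. Map each point to a nearest point of $N_J$, then to a nearest point of $N_{J-1}$, and so on, breaking ties in a fixed order. Let $\mathcal Q_j$ consist of the fibers over $N_j$. A point moves by at most $\sum_{i\ge j}2^{-i-2}=2^{-j-1}$ before reaching $N_j$. ∎

Give the torus $\mathbb T^D=(\mathbb R/\mathbb Z)^D$ the sup metric, and let $\psi(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i\le D}$. Then
$$\operatorname{dist}(x,y)\le\|\psi(x)-\psi(y)\|\le2\pi\sqrt D\operatorname{dist}(x,y).$$
The distance to the empty set is $\infty$.

**Lemma A.2 (Gaps in a sample).** Suppose $\mu$ spreads mass $m_0>0$ uniformly over a copy of $\mathbb T^D$, and let $F$ be the set of sample points in that copy. With probability at least $1/2$, at least half of the torus lies at distance at least
$$\delta=\tfrac1{12}\min\{1,(nm_0)^{-1/D}\}$$
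from $F$.

*Proof.* By Markov's inequality, $|F|\le2nm_0$ with probability at least $1/2$. The $\delta$-balls around $F$ then have total volume at most $2nm_0(2\delta)^D\le1/2$. ∎

## B The Cost of Dropping Regularity

In both constructions, $\chi$ is a disjoint union of parts at mutual distance $1$. Each part is a point or a subset of $\mathbb T^D$, and the number of parts depends only on $K,D$. So the covering condition holds. Each state contains a label $\lambda$ for its part, stored as a one-hot vector and never modified.

### B.1 Proof of Theorem 2

If $a_{k-1}=a_k$, let layer $k$ have the identity update. Deleting this layer does not change the exponent. We may therefore assume $a_{k-1}>a_k$ for every $k$, allowing $K=0$.

By compactness, for each $k$ there is a query $(u_k,p_k)$ of $\ell_k$ with
$$a_{k-1}\le a_k+\operatorname{envy}(u_k,p_k),\qquad a_{k-1}\le\operatorname{osc}(u_k).\tag{2}$$
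Let $(u_k^+,p_k^+)$ maximize $\ell_k(u_k,\cdot,\cdot)$, and let $(u_k^-,p_k^-)$ minimize it.

**The tokenset.** Let $Y_0=\mathbb T^D$, and let $Y_1,\dots,Y_K$ be single points. Give $Y_j$ the uniformly spread mass
$$m_j=e^{-a_j}\Big/\sum_{i=0}^Ke^{-a_i}.$$
Then $m_0\le e^{-\Delta}$ and $m_K\ge1/(K+1)$.

For $x\in Y_k$ with $k\ge1$, let $\mathsf p(x,\cdot)$ equal $p_k$ on $Y_k$, $p_k^+$ on $Y_{k-1}$, and $p_k^-$ elsewhere. For $x\in Y_0$, let it equal a fixed element of $\mathcal R_0$. The sample inherits this RPE.

States are triples $(\lambda,r,s)$ with $r\in[-1,1]^{2D}$ and $s\in[0,1]$. Initially $s=0$, and $r$ equals $\psi(x)$ on $Y_0$ and $0$ elsewhere.

**The Transformer.** The key map $g_k$ sends label $k$ to $u_k$, label $k-1$ to $u_k^+$, and all other labels to $u_k^-$. For a finite set $F\subset Y_0$, every value map, including $\mathsf v_{K+1}$, is
$$\mathsf v(\lambda,r,s)=\begin{cases}\min\{1,\operatorname{dist}(r,\psi(F))\},&\lambda=0,\\ s,&\lambda\ne0.\end{cases}$$
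Each update overwrites $s$ with the attention output, clipped to $[0,1]$, and $\mathsf{pool}$ is the identity. Call this Transformer $\Theta_F$. The Lipschitz constants of these maps, and of $f$ and $\mathsf p$, are bounded in terms of the quantities listed in the theorem.

**The continuous output.** Consider the query $Y_k$ in layer $k$. The unnormalized attention weight of a part is its mass times its exponentiated logit. By the first inequality in (2), $Y_{k-1}$ weighs at least as much as $Y_k$. By the second, together with $a_j\ge0$, it weighs at least as much as any other part. So it receives at least a $1/(K+1)$ share of the attention. All values are nonnegative, and induction on $k$ gives
$$\Theta_F(\mathcal T)\ge(K+1)^{-K-1}\int_{\mathbb T^D}\min\{1,\operatorname{dist}(y,F)\}\,dy.\tag{3}$$

**The sampled output.** If $F$ is the set of sample points in $Y_0$, then all values on the sample vanish in every layer. Hence $\Theta_F(T)=0$. Lemma A.2 and (3) give the first claim.

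For the second claim, use the fixed Transformer $\Theta_\emptyset$. The integral in (3) is then $1$, and the sample misses $Y_0$ with probability at least $1-ne^{-\Delta}$. ∎

### B.2 Proof of Theorem 3

Let $b\ge2$ be an integer, chosen below. Put $\Delta_1=\Delta$ and $\Delta_k=0$ for $k\ge2$.

**The tokenset.** There are $2D$ *anchor* points $o_1,\dots,o_{2D}$, each of mass $1/(4D)$. There are also $K+1$ *blocks*
$$Y_0=\mathbb T^D,\qquad Y_k=(b^{-k}\mathbb Z/\mathbb Z)^D\quad(1\le k\le K).$$
Block $Y_k$ has uniformly spread mass $m_k$. For $k\ge1$, each of its points has mass $\pi_k=m_kb^{-kD}$. The masses are determined by
$$m_{k-1}=\pi_ke^{-\Delta_k},\qquad \sum_{k=0}^K m_k=\tfrac12.$$
Then $m_K\ge1/4$, $\pi_1\le\pi_k$, and
$$\pi_1=m_Kb^{-DK(K+1)/2},\qquad m_0\le e^{-\Delta}b^{-DK(K+1)/2}.\tag{4}$$
Let $G=\log(1/\pi_1)$, so that $\log4\le G\le C\log b$.

States are triples $h=(\lambda,r,s)$. Here $r=(r_0,\dots,r_{K-1})$ consists of registers in $[-1,1]^{2D}$, and $s\in[0,1]$. Initially $r_0=\psi(x)$ on the blocks, and all other registers and $s$ are zero.

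**The logits.** The key maps are the identity. Since $\|\psi(bx)-\psi(by)\|\le b\|\psi(x)-\psi(y)\|$, Lipschitz extension and clipping give $b$-Lipschitz functions $\Psi_i:[-1,1]^{2D}\to[-1,1]$ with $\Psi_i(\psi(x))=\psi_i(bx)$. Define
$$\ell_k(h,h')=\begin{cases}
\log\frac{2+\Psi_i(r_{k-1})}{3},&\lambda\in\{k+1,\dots,K\},\ \lambda'=o_i,\\
-G\min\{1,b\|r-r'\|\},&\lambda=\lambda'=k,\\
\Delta_k-1+\sigma_k(h'),&\lambda=k,\ \lambda'=k-1,\\
-G,&\lambda=k,\ \lambda'\notin\{k-1,k\},\\
0,&\text{otherwise}.
\end{cases}$$
For a finite set $F\subset Y_0$ and a switch $\theta\in\{0,1\}$, the functions $\sigma_k$ are
$$\sigma_1(h')=\theta\min\{1,b\operatorname{dist}(r_0',\psi(F))\},\qquad
\sigma_k(h')=\min\{1,b(s'-\bar s_{k-1})_+\}\quad(k\ge2).$$
The constants $\bar s_k$ do not depend on $F$ or $\theta$, and are given by
$$\bar s_k=\frac1{1+\gamma_k},\qquad\gamma_k=e\Big(1+\frac{\pi_1(1-\pi_k-m_{k-1})}{\pi_k}\Big)\in[e,2e].$$

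We have $\ell_k(h,h)=0$ and $\ell_k\le\Delta_k$, so the envy exponent is at most $\Delta$. For fixed labels, $\ell_k$ is $bG$-Lipschitz, and its range lies in $[-G,\Delta]$. It is therefore $(bG+\Delta)$-Lipschitz. Choose $b=\lfloor c'L/\log L\rfloor$ with $c'$ small. For large $L$ and $\Delta\le L/2$, this gives $b\ge2$ and $bG+\Delta\le L$.

**Values and updates.** For $k\le K$, the value of a state is its one-hot label. The attention output $z$ therefore lists the shares of attention given to the parts. Write $z_{\rm blk}$ for the total share of the blocks. Layer $k$ makes two changes, clipping the results to their allowed ranges:

- On $Y_j$ with $j>k$, it sets $(r_k)_i=6D\,z_{o_i}/\max\{z_{\rm blk},1/2\}-2$.
- On $Y_k$, it sets $s=z_{Y_{k-1}}$.

Finally, $\mathsf v_{K+1}(h)=s\,\mathbf 1[\lambda=K]$, and $\mathsf{pool}$ is the identity. These maps have Lipschitz constants depending only on $K,D$. We obtain Transformers $\Theta_{F,\theta}\in\mathcal H(L,\Delta)$.

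**The registers on the continuous tokenset.** We claim that before layer $k$, every $x\in Y_j$ with $j\ge k$ holds $r_i=\psi(b^ix)$ for all $i<k$. This is true for $k=1$. If it holds for $k$ and $j>k$, the first case in the definition of $\ell_k$ gives
$$z_{\rm blk}\ge\frac12,\qquad\frac{z_{o_i}}{z_{\rm blk}}=\frac{2+\psi_i(b^kx)}{6D}.$$
The update then writes $r_k=\psi(b^kx)$, which proves the claim.

Let $x\ne y$ lie in $Y_k$, and take the largest $i$ with $b^i(x-y)\ne0$. Then $i<k$, and $b^i(x-y)$ is a nonzero element of $(b^{-1}\mathbb Z/\mathbb Z)^D$. The registers of $x$ and $y$ thus differ by at least $1/b$, and $S_k(x,y)=-G$.

**The signal on the continuous tokenset.** Let $I_k\in[1,e]$ be the average of $e^{\sigma_k}$ over $Y_{k-1}$. In layer $k$, a query $x\in Y_k$ gives unnormalized weight

- $\pi_kI_k/e$ to $Y_{k-1}$,
- $\pi_k$ to itself, and
- $\pi_1(1-\pi_k-m_{k-1})$ to everything else.

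All points of $Y_k$ therefore store the same number $s_k=I_k/(I_k+\gamma_k)$.

If $\theta=0$, induction gives $I_k=1$ and $s_k=\bar s_k$ for every $k$.

Now let $\theta=1$. On $[1,e]$, the derivative of $I\mapsto I/(I+\gamma_k)$ is at least $2/(9e)>1/13$. Since $e^\sigma\ge1+\sigma$, the difference $s_k-\bar s_k$ is at least $1/13$ of the average of $\sigma_k$. Let $F$ be the set of sample points in $Y_0$. On the event of Lemma A.2,
$$s_1-\bar s_1\ge\tfrac1{26}\min\{1,b\delta\},\qquad s_k-\bar s_k\ge\tfrac1{13}\min\{1,b(s_{k-1}-\bar s_{k-1})\}\quad(k\ge2).$$
Consequently,
$$\Theta_{F,1}(\mathcal T)-\Theta_{F,0}(\mathcal T)=m_K(s_K-\bar s_K)\ge c\min\{1,b^K\delta\}.\tag{5}$$

**The sampled output.** The two Transformers differ only in $\sigma_1$, which vanishes at every sampled point of $Y_0$. Hence $\Theta_{F,1}(T)=\Theta_{F,0}(T)$, and one of them has error at least half the difference in (5). By (4),
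$$\min\{1,b^K\delta\}\ge c\min\{1,\ b^{K+K(K+1)/2}(e^\Delta/n)^{1/D}\}.$$
The event has probability at least $1/2$, which proves the theorem. ∎

## C Deferred Proofs of the Upper Bound

### C.1 Proof of Lemma 1

For a bounded function $S$, write $\langle V\rangle_S=\int e^SV\,d\mu/\int e^S d\mu$. Along the segment $S_t=(1-t)S+tS'$,
$$\tfrac{d}{dt}\langle V\rangle_{S_t}=\big\langle(S'-S)(V-\langle V\rangle_{S_t})\big\rangle_{S_t}.$$
For $V,V'$ with values in $\mathbb B$, this gives
$$\|\langle V\rangle_S-\langle V'\rangle_{S'}\|\le\sup\|V-V'\|+2\sup|S-S'|.\tag{6}$$

For (a), we have $\operatorname{Lip}(S_k)\le AL(\operatorname{Lip}(h_{k-1})+1)$. Applying (6) to $S_k(x,\cdot)$ and $S_k(x',\cdot)$ gives $\operatorname{Lip}(z_k)\le2\operatorname{Lip}(S_k)$. Thus $\operatorname{Lip}(h_k)\le CL(\operatorname{Lip}(h_{k-1})+1)$, and (a) follows by induction.

For (b), let $\varepsilon_k$ be the uniform difference between the two states after layer $k$. By (6), $\varepsilon_k\le CL(\varepsilon_{k-1}+\varepsilon)$, and $\varepsilon_0\le\varepsilon$. ∎

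### C.2 Proof of Lemma 2

We use downward induction, starting from $w_K=1$. For layer $k$, partition $\chi$ into at most $CL^{kD}$ cells of diameter at most $L^{-k}$. Let $Q(x)$ be the cell containing $x$. By Definition 3, the query $(g_k(h_{k-1}(x)),\mathsf p(x,x))$ satisfies at least one of two conditions.

**Case 1: $\operatorname{osc}\le a_{k-1}$.** Then $\mathrm{Att}_k(x,y)\le e^{a_{k-1}}$ for every $y$.

**Case 2: $\operatorname{envy}\le a_{k-1}-a_k$.** By Lemma 1(a), $S_k(x,\cdot)\ge S_k(x,x)-C$ on $Q(x)$. The softmax denominator is therefore at least $c\,e^{S_k(x,x)}\mu(Q(x))$. For $\mu$-almost every such $x$ and every $y$,
$$\mathrm{Att}_k(x,y)\le\frac{Ce^{a_{k-1}-a_k}}{\mu(Q(x))}.$$

We have $\int w_k\,d\mu=1$, and $\int\mu(Q(x))^{-1}d\mu(x)$ is the number of cells of positive mass. Adding the two cases gives
$$\int w_k(x)\mathrm{Att}_k(x,y)\,d\mu(x)\le e^{a_{k-1}}+Ce^{a_{k-1}-a_k}L^{kD}\sup w_k.$$
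Together with (1) and $a_k\le a_{k-1}\le\Delta$, this completes the induction. ∎

### C.3 Proof of Lemma 3

**Reduction to finite support.** Choose a point $x_Q$ in every cell of every partition. Moving each token to the representative of its cell in $\mathcal Q_J$ changes the features and the RPE by at most $2A2^{-J}$. By Lemma 1(b), each of the two outputs changes by at most $CL^K2^{-J}$. Cell masses are unchanged. We may thus assume that $\mu$ and $\nu$ are supported on these finitely many representatives.

**Interpolation.** Run $\Theta$ with the measure $\mu^t=(1-t)\mu+t\nu$. At the representatives, all states, values and logits are Lipschitz functions of $t$, as is the output. So they are simultaneously differentiable at almost every $t\in(0,1)$. Fix such a $t$. Lemmas 1 and 2 apply to $\mu^t$, since they assume nothing about the measure.

Put $e_k(x)=\|\partial_th_k(x)\|$, so that $e_0=0$, and let
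$$F_x(y)=\mathrm{Att}_k(x,y)\,(V_k(y)-z_k(x)).$$
The quotient rule gives
$$\partial_tz_k(x)=\int\mathrm{Att}_k(x,\cdot)\,\partial_tV_k\,d\mu^t+\int F_x\,\partial_tS_k(x,\cdot)\,d\mu^t+\int F_x\,d(\nu-\mu).$$
Let $\xi_k(x)$ be the norm of the last term. Since $\|\partial_tV_k\|\le Ae_{k-1}$ and $|\partial_tS_k(x,y)|\le AL(e_{k-1}(x)+e_{k-1}(y))$,
$$e_k(x)\le CL\Big(e_{k-1}(x)+\int\mathrm{Att}_k(x,y)e_{k-1}(y)\,d\mu^t(y)\Big)+C\xi_k(x).$$
Integrating against $w_k\,d\mu^t$ and using (1), we obtain
$$\int e_kw_k\,d\mu^t\le CL\int e_{k-1}w_{k-1}\,d\mu^t+C\int\xi_kw_k\,d\mu^t.\tag{7}$$

**Summing over scales.** Let $j_k=\lceil k\log_2L\rceil\le J$, so that $1/2\le L^k2^{-j_k}\le1$. Write
$$\alpha_Q(x)=\inf_{y\in Q}\mathrm{Att}_k(x,y),\qquad d_Q=\nu(Q)-\mu(Q).$$
By Lemma 1(a), both $\log\mathrm{Att}_k(x,\cdot)$ and $V_k$ are $CL^k$-Lipschitz. Hence, for $j\ge j_k$, $Q\in\mathcal Q_j$ and $y,y'\in Q$,
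$$\|F_x(y)\|\le C\alpha_Q(x),\qquad\|F_x(y)-F_x(y')\|\le CL^k2^{-j}\alpha_Q(x).$$
Let $\hat Q$ denote the parent of $Q$. Telescoping gives
$$\int F_x\,d(\nu-\mu)=\sum_{Q\in\mathcal Q_{j_k}}d_QF_x(x_Q)+\sum_{j=j_k+1}^J\sum_{Q\in\mathcal Q_j}d_Q\big(F_x(x_Q)-F_x(x_{\hat Q})\big).$$
Since $\alpha_{\hat Q}\le\alpha_Q$, we conclude that
$$\xi_k(x)\le CL^k\sum_{j=j_k}^J2^{-j}\sum_{Q\in\mathcal Q_j}|d_Q|\,\alpha_Q(x).\tag{8}$$

**Averaging over queries.** Put $\omega_Q=\inf_Qw_{k-1}$. By (1), $\int\alpha_Qw_k\,d\mu^t\le2\omega_Q$. By Lemma 2 and the inequality $(1-t)\mu\le\mu^t$,
$$\sum_{Q\in\mathcal Q_j}\mu(Q)\,\omega_Q^2\le\frac1{1-t}\int w_{k-1}^2\,d\mu^t\le\frac{CB}{1-t}.$$
Write $\Sigma=\sum_{j=0}^J2^{-j}\kappa_j$. Integrating (8) and applying Cauchy–Schwarz at each scale gives
$$\int\xi_kw_k\,d\mu^t\le CL^k\sqrt{B/(1-t)}\;\Sigma.$$
Iterating (7), with $w_K=1$, yields
$$\int e_K\,d\mu^t\le CL^K\sqrt{B/(1-t)}\;\Sigma.$$

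**The pooling layer.** The derivative of $\int V_{K+1}\,d\mu^t$ has norm at most
$$A\int e_K\,d\mu^t+\Big\|\int V_{K+1}\,d(\nu-\mu)\Big\|.$$
The function $V_{K+1}$ is $CL^K$-Lipschitz, and $\sum_{Q\in\mathcal Q_j}|d_Q|\le\kappa_j$. Telescoping from $\mathcal Q_0$ therefore bounds the second term by $CL^K\Sigma$. It remains to integrate in $t$, using $\int_0^1(1-t)^{-1/2}dt=2$, and to apply the Lipschitz bound for $\mathsf{pool}$. ∎

### C.4 Proof of Theorem 1

Lemma 1(b), applied on the index set $\{1,\dots,n\}$, gives
$$\mathbb E\sup_\Theta\|\Theta(T)-\Theta(\mu_n)\|\le CL^K\eta_n.$$
Next apply Lemma 3 to $\nu=\mu_n$, with the partitions of Lemma A.1. Almost surely, $\mu_n$ vanishes on the $\mu$-null cells. Since $\operatorname{Var}\mu_n(Q)\le\mu(Q)/n$, we have $\mathbb E\kappa_j^2\le C2^{jD}/n$. With $\tau=n/B$, whenever $2^J\ge L^K$,
$$\mathbb E\sup_\Theta\|\Theta(\mu)-\Theta(\mu_n)\|\le CL^K\Big(2^{-J}+\tau^{-1/2}\sum_{j=0}^J2^{j(D/2-1)}\Big).$$

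- If $D<2$, let $J\to\infty$.
- If $D\ge2$ and $\tau^{1/D}\ge L^K$, take $J=\lceil D^{-1}\log_2\tau\rceil$.
- If $D\ge2$ and $\tau^{1/D}<L^K$, then $L^K\epsilon_D(\tau)\ge\log2$, while any two outputs of $\Theta$ differ by at most $2A$.

In each case the expectation is at most $CL^K\epsilon_D(\tau)$. ∎

### C.5 Generalization Bound

We prove Corollary 2 by the three-term decomposition of Alokhina and Li. Replace every training and test input by its continuous tokenset. By Theorem 1, each of the two replacements costs at most $\|\mathcal L\|_{\rm Lip}\delta_N$ in expectation, uniformly in $\Theta$.

The remaining difference is at most $\|\mathcal L\|_\infty\sum_\gamma|\hat q_\gamma-q_\gamma|$, where $\hat q$ and $q$ are the empirical and true class frequencies. The expectation of this sum is at most $\sum_\gamma\sqrt{q_\gamma/M}\le\sqrt{\Gamma/M}$. ∎

## D Tied Attention

Let $(\Omega,\pi)$ be a probability space, and let $\tilde{\mathsf v}:\mathbb R^d\to\mathbb B$ be $A$-Lipschitz. For bounded measurable keys $u:\Omega\to\mathbb R^d$, let $z[u]$ be the attention output with logits $-\beta\|u(x)-u(y)\|^2$ and values $\tilde{\mathsf v}(u(y))$.

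**Lemma D.1.** For $1\le q'<q<\infty$, there is a constant $C'=C'(d,q,q',A)$ such that, for every $\beta>0$,
$$\|z[u_1]-z[u_0]\|_{L^{q'}(\pi)}\le C'\|u_1-u_0\|_{L^q(\pi)}.$$

*Proof.* By mollification, we may assume $\tilde{\mathsf v}$ is $C^1$. Put
$$u_t=(1-t)u_0+tu_1,\qquad \zeta=\|u_1-u_0\|,\qquad r(x,y)=\sqrt\beta\,\|u_t(x)-u_t(y)\|.$$

**Column sums.** Tile $\mathbb R^d$ by cubes of diameter $\beta^{-1/2}$. If $u_t(x)$ lies in the cube $Q$, its softmax denominator is at least $e^{-1}\pi(u_t\in Q)$. Thus, for every $y$,
$$\int\mathrm{Att}(x,y)\,e^{r(x,y)^2/2}\,d\pi(x)\le e\sum_Qe^{-\beta\operatorname{dist}(u_t(y),Q)^2/2}\le C_d.$$
Let $\Pi$ be the probability measure $\mathrm{Att}(x,y)\,d\pi(x)d\pi(y)$. Its first marginal is $\pi$, and its second marginal is at most $C_d\pi$. Every moment of $r$ under $\Pi$ is bounded independently of $\beta$. By Jensen's inequality, the same holds for $\bar r(x)=\int\mathrm{Att}(x,y)r(x,y)\,d\pi(y)$.

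**The derivative.** The $t$-derivative of the logit is at most $2\sqrt\beta\,r\,(\zeta(x)+\zeta(y))$ in absolute value. Also,
$$\|\tilde{\mathsf v}(u_t(y))-z[u_t](x)\|\le A\beta^{-1/2}\big(r(x,y)+\bar r(x)\big).$$
The powers of $\beta$ cancel, leaving
$$\|\partial_tz[u_t](x)\|\le A\int\mathrm{Att}(x,y)\big(1+2r(r+\bar r)\big)\big(\zeta(x)+\zeta(y)\big)\,d\pi(y).$$
By Jensen's inequality, the $L^{q'}(\pi)$ norm of the integral is at most the $L^{q'}(\Pi)$ norm of $(1+2r(r+\bar r))(\zeta(x)+\zeta(y))$. By Hölder's inequality and the bounds on $\Pi$, this is at most a constant times $\|\zeta\|_{L^q(\pi)}$. Integrating over $t$ proves the lemma. ∎

**Proof of Proposition 1.** Choose exponents $D/2>q=q_0>q_1>\dots>q_K=1$. Let $\pi$ be any coupling of $\mu$ and $\mu_n$. The logits do not use the RPE. So running $\Theta$ on $(\chi^2,\pi)$ with the features of the first or the second coordinate gives $\Theta(\mathcal T)$ or $\Theta(T)$, respectively.

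In layer $k$, apply Lemma D.1 with exponents $q_k<q_{k-1}$, and then the Lipschitz bound for the update. Taking the infimum over couplings gives
$$\sup_\Theta\|\Theta(\mathcal T)-\Theta(T)\|\le C_d\,W_q(\mu,\mu_n),$$
where $W_q$ is the $q$-Wasserstein distance.

Weed and Bach (2019, Proposition 1) show that, on a space of diameter at most $1$ with nested partitions whose level-$j$ cells have diameter at most $2^{-j}$,
$$W_q(\mu,\nu)^q\le2^{-Jq}+\sum_{j=1}^J2^{-(j-1)q}\sum_{Q\in\mathcal Q_j}|\mu(Q)-\nu(Q)|.$$
Take $\nu=\mu_n$ and the partitions of Lemma A.1. The inner sum has expectation at most $C2^{jD/2}n^{-1/2}$. Since $q<D/2$, the choice $J=\lceil D^{-1}\log_2n\rceil$ gives $\mathbb E\,W_q(\mu,\mu_n)^q\le Cn^{-q/D}$. Jensen's inequality completes the proof. ∎
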